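\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\real}{real}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Sharp Thresholds for Size Separation in Approximating\\ Benign Functions with Neural Networks}
\author{Claude}
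\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many neurons can a ReLU network, of any depth and with any weights, be proved to need for a function on $[0,1]^d$ that is Lipschitz and easy to evaluate? Vardi, Reichman, Pitassi and Shamir called such functions ``benign''. For polynomial-time benign functions they proved an $L_2$ lower bound of $\Omega(d/\log d)$, and showed that a bound of $\omega(d\log^2 d)$ would imply new circuit lower bounds. They left open both this gap and the case of uniform approximation.
We show that the threshold is $\Theta(d\log d)$. An explicit $1$-Lipschitz function needs this many neurons at constant accuracy, and any larger bound, for any distribution and any $L_p$ norm with $p<\infty$, implies a superlinear circuit lower bound.
For $L_\infty$ we establish a barrier at $d^2\log d$, and prove that no black-box argument can lower it: even if every Boolean function is available as a subroutine of linear cost, some $1$-Lipschitz function requires size $\Omega(d^2\log d)$. The proof is topological and uses Gromov's waist inequality.
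Finally, for polynomial-space benign functions we obtain size separation at every polynomial size.
\end{abstract}

\section{Introduction}

Most strong lower bounds for neural networks restrict the depth \citep{eldan,telgarsky,safranlayer}. Much less is known about the more basic resource, the total number of neurons. Large lower bounds are easy to obtain if the target may oscillate exponentially fast or may be chosen arbitrarily, but such targets say little about the functions one hopes to learn.

\citet{vrps} therefore proposed to study \emph{benign} functions $f:[0,1]^d\to[0,1]$. These are $\poly(d)$-Lipschitz and can be evaluated to accuracy $1/\poly(d)$ in exponential time. They are \emph{polynomial-time benign} or \emph{polynomial-space benign} if the corresponding resource suffices. That work gave polynomial-time benign functions that need $\Omega(d/\log d)$ neurons in $L_2$ and $\Omega(d)$ neurons in $L_\infty$. It also showed that an $L_2$ lower bound of $\omega(d\log^2d)$ would give a superlinear circuit lower bound for $\mathsf{P}$. The authors asked to close the gap, and pointed out that their barrier leaves $L_\infty$ untouched. We know of no later improvement for networks of unrestricted depth. In this paper we address both questions.

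\paragraph{The threshold for $L_p$ approximation.}
For polynomial-time benign functions, the lower bound and the barrier meet at $d\log d$:
\begin{itemize}
\item There is a $1$-Lipschitz polynomial-time benign function that has zero $L_2$ error at size $\co(d\log d)$, while networks of size $d\log d/300$ do essentially no better than a constant (Theorem~\ref{thm:lower}). At inverse-polynomial accuracy, even the squared Euclidean norm needs $\Theta(d\log d)$ neurons (Proposition~\ref{prop:norm}).
\item A lower bound of $\omega(d\log d)$, for any distribution and any $p<\infty$, implies a superlinear circuit lower bound (Theorem~\ref{thm:barrier}). At constant $L_2$ accuracy, passing $d\log d$ is \emph{equivalent} to a superlinear lower bound for networks on Boolean inputs (Proposition~\ref{prop:equiv}).
\end{itemize}

\paragraph{The threshold for uniform approximation.}
Barriers of this kind are proved by converting the input to bits and running a circuit on them. A continuous network cannot perform the conversion correctly everywhere, and in $L_\infty$ the failures cannot be ignored. We determine what they cost:
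\begin{itemize}
\item An $L_\infty$ lower bound of $\omega(d^2\log d)$ for a polynomial-time benign function implies a superlinear circuit lower bound (Theorem~\ref{thm:barrier}).
\item The extra factor $d$ is necessary for black-box arguments. Suppose that a network may call \emph{any} Boolean function, adaptively, paying only for its inputs and outputs. Every $\poly(d)$-Lipschitz function then costs $\co(d\log d)$ in every $L_p$ with $p<\infty$. Yet some $1$-Lipschitz function costs $\Omega(d^2\log d)$ in $L_\infty$ (Theorem~\ref{thm:hybrid}). It needs $\Omega(d)$ calls on $\Omega(d\log d)$ bits each, even with exponentially many ordinary neurons to prepare the calls.
\end{itemize}
The second result is our main technical contribution. Its hard function is not explicit, and we do not prove an explicit $L_\infty$ lower bound above $d\log d$. What it shows is that between $d\log d$ and $d^2\log d$, such a bound does not reduce to a circuit lower bound by a black-box argument.

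\paragraph{Size separation at every polynomial size.}
We separate size $\co(s)$ from size $o(s)$, with $1$-Lipschitz targets, constant accuracy and unrestricted real weights (Theorem~\ref{thm:hierarchy}):
\begin{itemize}
\item For polynomial-time benign functions this holds for all $s=\co(d\log d)$.
\item For polynomial-space benign functions it holds for all $s\le\poly(d)$.
\end{itemize}
Neither range can be extended without new circuit lower bounds. For the first this is Theorem~\ref{thm:barrier}, and for the second it is Theorem~4.1 of \citet{vrps}.

\paragraph{Connection to earlier work.}
Recent lower bounds beyond the depth-$2$ case still restrict the depth, and require either an exponential scale or exact computation \citep{safranlayer,safranmax,krishnan}. Our barriers follow the scheme of \citet{vardishamir} and \citet{vrps}. We combine it with the storage of many digits in one neuron \citep{siegelmann,bartlett}, and with shifted grids and medians \citep{kolmogorov,lu,siegel}.

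The impossibility of continuous analog-to-digital conversion is known in hardware as metastability \citep{marino}. \citet{ikenmeyer} proved lower bounds for tolerating it in circuits with three-valued logic gates. If each call has to identify a small cell containing the input, then Lebesgue's covering theorem already shows that $d+1$ calls are needed. In Theorem~\ref{thm:hybrid} the calls may encode anything, may depend on earlier answers, and may be interleaved with real computation. We handle this with the waist inequality of \citet{gromov}.

Theorem~\ref{thm:lower} uses the simulation of networks by real communication protocols from \citet{vrps}, and the rectangle potential of \citet{clv}. Linear lower bounds for inner product in linear decision trees go back to \citet{groger}. Proposition~\ref{prop:norm} is a $d$-dimensional form of the piece-counting arguments of \citet{liang}, \citet{yarotsky} and \citet{safranshamir}. The polynomial-space part of Theorem~\ref{thm:hierarchy} combines standard tools: sign-pattern counting \citep{goldberg}, bit extraction \citep{bartlett} and diagonalization \citep{kannan}.

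\section{Preliminaries}

\textbf{Notations.}
Logarithms are to base $2$, $\norm{\cdot}$ is the Euclidean norm, $B^d$ is the closed unit ball of $\reals^d$, and $[z]_+=\max\{0,z\}$. For $\bz\in\{0,1\}^b$ let $\real(\bz)=\sum_kz_k2^{-k}$. Functions, distributions and networks come in sequences indexed by $d$, and $d$ is taken to be sufficiently large. A distribution has a \emph{polynomially-bounded marginal density} if each coordinate has a density bounded by $\poly(d)$.

\textbf{Benign functions.}
We use the notion of \citet{vrps}.
\begin{definition}
A $\poly(d)$-Lipschitz function $f:[0,1]^d\to[0,1]$ is \emph{benign} if, for every $c=\co(\log d)$, an exponential-time algorithm evaluates $f$ within $2^{-c}$ at points whose coordinates have $c$ bits. It is \emph{polynomial-time benign} or \emph{polynomial-space benign} if the algorithm obeys that resource bound.
\end{definition}

\textbf{Neural networks.}
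A \emph{network} of size $s$ is a sequence of $s$ neurons. Each applies $[\cdot]_+$ to an affine function of the input and of the earlier neurons. Each output is an affine function of the input and the neurons. Weights are arbitrary real numbers. The network is \emph{layered} if the neurons form layers, each reading only the preceding one, and the outputs read only the last layer. Our lower bounds hold for all networks, while our barrier and separation theorems need only layered constructions.

An \emph{activation pattern} specifies which neurons are active. Once it is fixed, all pre-activations and outputs are affine in the input, with coefficients that are polynomials of degree at most $s+1$ in the weights.

\textbf{Boolean circuits.}
Circuits have fan-in two. Up to a constant factor in size, and a constant number of gates per output, we may assume that all gates are NAND gates and that every output is a gate.

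\textbf{Sign patterns and waists.}
We use the following two results.

\begin{theorem}[\citealp{warren,pollack}]\label{thm:warren}
For a universal constant $C$, any $k\ge1$ real polynomials of degree at most $D\ge 1$ in $W$ variables attain at most $(CkD)^W$ sign vectors in $\{-,0,+\}^k$.
\end{theorem}

\begin{theorem}[\citealp{gromov}; see also \citealp{klartag}]\label{thm:waist}
Let $\gamma_d$ be the standard Gaussian measure on $\reals^d$, and let $1\le l\le d$. Every continuous map $\reals^d\to\reals^l$ has a fiber $E$ such that $\gamma_d(E+\rho B^d)\ge\gamma_l(\rho B^l)$ for all $\rho>0$.
\end{theorem}

\section{Barriers to size lower bounds}\label{sec:barriers}

Let $f:[0,1]^d\to[0,1]$ be $L$-Lipschitz with $L\ge1$, and let $0<\epsilon<1$. Fix integers $r\ge b$ with $2^r\ge8L\sqrt d/\epsilon$ and $2^b\ge8/\epsilon$, and put $h=2^{1-r}$. We view $\bj\in\{0,1\}^{dr}$ as a list of $r$-bit integers $j_1,\dots,j_d$, and associate with it the point $\hat\bx(\bj)$ with coordinates $\min\{j_ih,1-h\}$. A \emph{discretization} of $f$ is a function $G:\{0,1\}^{dr}\to\{0,1\}^b$ such that
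\[
|\real(G(\bj))-f(\hat\bx(\bj))|\le\epsilon/4\qquad\text{for all }\bj .
\]

\begin{proposition}\label{prop:simulation}
Suppose that a discretization of $f$ has a Boolean circuit of size $S$. Then:
\begin{enumerate}
\item For every distribution $\mu$ on $[0,1]^d$ and every $1\le p<\infty$, there is a layered network $N$ of size $\co(dr+S)$ with $\norm{f-N}_{L_p(\mu)}\le\epsilon$.
\item There is a layered network $N$ of size $\co(d(dr+S))$ with $\norm{f-N}_\infty\le\epsilon$.
\end{enumerate}
The hidden constants are universal.
\end{proposition}

\begin{proof}[Proof idea (complete proof in Appendix~\ref{app:simulation})]
Each digit of the input is extracted with a constant number of neurons. The circuit is then evaluated at constant width, with one neuron holding the pending inputs of all its gates. This fails only near the walls of the grid. We use several diagonal shifts of the grid, such that each point is near the walls of at most $d$ of them. One well-chosen shift suffices for $L_p$. For $L_\infty$ we take the median over $2d+1$ shifts.
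\end{proof}

Applying the proposition to a polynomial-time discretization gives the barriers (see Appendix~\ref{app:barrier}).

\begin{theorem}\label{thm:barrier}
Let $f$ be polynomial-time benign and let $\epsilon=1/\poly(d)$. Suppose that one of the following holds:
\begin{enumerate}
\item For some distribution $\mu$ and some $1\le p<\infty$, layered networks of size $\co(d\log d)$ cannot $\epsilon$-approximate $f$ in $L_p(\mu)$.
\item Layered networks of size $\co(d^2\log d)$ cannot $\epsilon$-approximate $f$ in $L_\infty$.
\end{enumerate}
Then some polynomial-time function $\{0,1\}^n\to\{0,1\}^{\co(\log n)}$ has no Boolean circuits of size $\co(n)$. If $\epsilon$ is constant, then some language in $\mathsf P$ has no such circuits.
\end{theorem}

\begin{remark}[The barrier]
No superlinear circuit lower bound is known for a polynomial-time function, even with $n$ outputs. For one output the bound of \citet{liyang} is $3.1n-o(n)$. If the assumed lower bound holds for all networks, and not only for layered ones, then the conclusion extends to threshold circuits with $\co(n)$ gates, since two neurons simulate a threshold gate on Boolean inputs. For nonconstant $\epsilon$ our conclusion concerns $\co(\log n)$ outputs, whereas the $d\log^2d$ barrier of \citet{vrps} concerns one. Our matching lower bound holds for constant $\epsilon$, where this difference disappears.
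\end{remark}

The implication can be reversed, so above $d\log d$ nothing is gained by working with real inputs. The proof is in Appendix~\ref{app:equiv}.

\begin{proposition}\label{prop:equiv}
The following are equivalent, where approximation is in $L_2$ and each statement ranges over all distributions and all constants $\epsilon>0$:
\begin{enumerate}
\item Every polynomial-time benign function is $\epsilon$-approximated by networks of size $\co(d\log d)$.
\item Every $g:\{0,1\}^n\to\{0,1\}$ in $\mathsf P$ is $\epsilon$-approximated by networks of size $\co(n)$.
\end{enumerate}
\end{proposition}

\section{Tightness of the barrier for uniform approximation}\label{sec:hybrid}

The $L_\infty$ construction runs the same circuit on $2d+1$ nearly identical points, and one might expect most of this work to be avoidable. To show that it is not, we grant the network every Boolean function at linear cost.

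\begin{definition}
For $\ba\in\{0,1\}^m$ and $\by\in\reals^m$ let $\kappa_\ba(\by)=[1-4\norm{\by-\ba}_1]_+$. The \emph{digital gate} of a function $g:\{0,1\}^m\to\{0,1\}^{m'}$ computes
\[
\by\mapsto\sum_{\ba\in\{0,1\}^m}\kappa_\ba(\by)\,g(\ba)
\]
and has size $m+m'$. A \emph{hybrid network} is a network that may also contain digital gates of arbitrary functions. Their inputs are affine functions of the network's input and of earlier nodes. Its size is the number of neurons plus the sizes of its digital gates.
\end{definition}

A digital gate agrees with $g$ on Boolean inputs and fades to zero away from them. At most one $\kappa_\ba(\by)$ is nonzero, and
\begin{equation}\label{eq:kappa}
\kappa(\by):=\sum_\ba\kappa_\ba(\by)=\Big[1-4\sum_i\min\{|y_i|,|y_i-1|\}\Big]_+ .
\end{equation}
This behavior is realized by an actual network. Given a circuit of size $S$ for $g$, round each $y_i$ with a ramp from $1/4$ to $3/4$, evaluate each NAND gate as $1-[u+v-1]_+$, and take the minimum of each output with $\kappa(\by)$. This computes the digital gate with $\co(m+m'+S)$ neurons. Hence a construction that relies on its subnetworks only through their values on Boolean inputs must also work with digital gates.

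In particular, the proof of Proposition~\ref{prop:simulation} does. For $\epsilon=1/\poly(d)$ it shows that \emph{every} $\poly(d)$-Lipschitz function has hybrid networks of size $\co(d\log d)$ in $L_p$ for $p<\infty$, and of size $\co(d^2\log d)$ in $L_\infty$. The second bound is optimal.

\begin{theorem}\label{thm:hybrid}
There is a $1$-Lipschitz function $f:[0,1]^d\to[0,1]$ with the following property. Every hybrid network $N$ of size at most $d^{d/100}$ with $\norm{f-N}_\infty<1/2$ contains more than $d/4$ digital gates that each have more than $d\log d/20$ inputs. In particular, every hybrid network with $\norm{f-N}_\infty<1/2$ has size at least $d^2\log d/80$.
\end{theorem}

\begin{proof}[Proof idea (complete proof in Appendix~\ref{app:hybrid})]
The output of a digital gate depends only on which string $\ba$ is queried and on the value $\kappa_\ba$. These data range over a star with one edge for each string, and a star embeds in the plane however many edges it has. Thus $k$ large gates define a continuous map $[0,1]^d\to\reals^{2k}$. If $k\le d/4$, the waist inequality gives a fiber that contains $d^{\Omega(d)}$ well-separated points.

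On this fiber the large gates are constant. Moreover, the fiber itself can be described without their truth tables: substitute the constant outputs, and check that the resulting queries are the prescribed ones. So an ordinary network of moderate size specifies a large set and predicts $f$ on it. For a suitable random $f$ this is impossible.
\end{proof}

\begin{remark}[What the theorem rules out]
The $L_p$ barriers use the computability of $f$ only to obtain a circuit for its discretization, and use that circuit only through its values on Boolean inputs. By Theorem~\ref{thm:hybrid}, no argument of this form gives a barrier at size $o(d^2\log d)$ in $L_\infty$. An argument that exploits the internal structure of the circuit is not excluded.
\end{remark}

\section{Size separation for benign functions}\label{sec:separation}

\subsection{$\Theta(d\log d)$ bounds for polynomial-time benign functions}

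We now show that the barrier for $L_2$ is attained.

\begin{theorem}\label{thm:lower}
There are a $1$-Lipschitz polynomial-time benign function $f:[0,1]^d\to[0,1]$ and a distribution $\mu$ with a polynomially-bounded marginal density, such that:
\begin{itemize}
\item Every network $N$ of size at most $d\log d/300$ satisfies $\norm{f-N}^2_{L_2(\mu)}\ge\frac14-2^{-\Omega(d\log d)}$.
\item A layered network of size $\co(d\log d)$ agrees with $f$ on the support of $\mu$.
\end{itemize}
\end{theorem}

Note that the constant function $1/2$ has squared error at most $1/4$.

\begin{proof}[Proof idea (complete proof in Appendix~\ref{app:lower})]
We store $\Theta(\log d)$ bits in each coordinate, and take the inner product modulo $2$ of the two halves of the input. Restricting each half to a Reed--Solomon code moves the relevant points far apart, which makes the function $1$-Lipschitz. For the lower bound we partition the domain into rectangles $R$ on which the activation pattern is fixed. Each neuron increases $\sum_R\mu(R)^{7/8}$ by a factor of at most $3$, while correlating with inner product requires this sum to be exponential in $d\log d$.
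\end{proof}

\begin{remark}[Other activations]
The proof only tests pre-activations against constants. By binary search, it gives the bound $\Omega(d\log d/\log k)$ for activations with $k\ge2$ linear pieces, whether or not they are continuous.
\end{remark}

At inverse-polynomial accuracy the same threshold is reached by a much simpler function, under the uniform distribution (see Appendix~\ref{app:norm}).

\begin{proposition}\label{prop:norm}
Let $f(\bx)=\norm{\bx}^2/d$ and let $\mu$ be uniform on $[0,1]^d$. A network $N$ with $\norm{f-N}_{L_1(\mu)}\le\epsilon$ has size at least $\frac d2\log\frac1{128d\epsilon}$.
\end{proposition}

Squaring each coordinate as in \citet{yarotsky} takes $\co(d\log(1/\epsilon))$ neurons. Hence for $\epsilon\le d^{-2}$ the optimal size is $\Theta(d\log(1/\epsilon))$, in every $L_p$ with $1\le p\le\infty$.

\subsection{Separation at every polynomial size}

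\begin{theorem}\label{thm:hierarchy}
Let $s(d)\le\poly(d)$ be an integer sequence that tends to infinity and is computable in time $\poly(d)$. There are a $1$-Lipschitz polynomial-space benign function $f$ and a distribution $\mu$ with a polynomially-bounded marginal density, such that:
\begin{itemize}
\item Networks $N$ of size $o(s)$ satisfy $\norm{f-N}_{L_2(\mu)}\ge1/4$.
\item A layered network of size $\co(s)$ agrees with $f$ on the support of $\mu$.
\end{itemize}
If $s=\co(d\log d)$, then $f$ can be taken to be polynomial-time benign.
\end{theorem}

The proof, in Appendix~\ref{app:hierarchy}, uses the fact that $s$ neurons can store a table of $\Theta(s^3)$ bits and no more. A table that is too hard for a given size can be found in polynomial space, even against real weights.

\appendix

\section{Proofs for Section~\ref{sec:barriers}}

\subsection{Proof of Proposition~\ref{prop:simulation}}\label{app:simulation}

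For $0<\eta\le2^{-r}$, call $\by\in[0,1)^d$ \emph{$\eta$-good} if no coordinate lies in an interval $(j2^{-r}-\eta,\,j2^{-r})$ with $j$ an integer. Let $\bj(\by)=(\lfloor2^ry_i\rfloor)_{i\le d}$.

\begin{lemma}\label{lem:digital}
Let $b\le r$, and let $G:\{0,1\}^{dr}\to\{0,1\}^b$ have a circuit of size $S$. For every $0<\eta\le2^{-r}$ there is a layered network of size $\co(dr+S)$, with values in $[0,1]$, that outputs $\real(G(\bj(\by)))$ on every $\eta$-good $\by$. Its depth does not depend on $\eta$.
\end{lemma}

\begin{proof}
Let $\theta_\eta(z)=[1+z/\eta]_+-[z/\eta]_+$. This function equals $1$ for $z\ge0$ and $0$ for $z\le-\eta$. We also use the fact that one neuron carries a nonnegative number through a layer.

\emph{Digits.} For a coordinate $y$ of a good point, set
\[
u_0=y,\qquad \beta_{k+1}=\theta_\eta(u_k-\tfrac12),\qquad u_{k+1}=2u_k-\beta_{k+1}\qquad(0\le k<r).
\]
Suppose that $u_k$ is the fractional part of $2^ky$. If $u_k\in(\frac12-\eta,\frac12)$, then $y$ lies less than $\eta$ below a multiple of $2^{-k-1}$, which is excluded. Hence $\beta_{k+1}$ is the next binary digit of $y$, and $u_{k+1}$ is the fractional part of $2^{k+1}y$. Each step takes one layer, with three neurons per coordinate. One further neuron per layer accumulates any prescribed nonnegative linear combination of the digits.

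\emph{The circuit.} Number the NAND gates in topological order. For $j\ge t$, let $a_j^{(t)}\in\{0,1,2\}$ count the wires into gate $j$ that carry $1$ and come from an input bit or from a gate preceding $t$. Put
\[
A_t=\sum_{j\ge t}a_j^{(t)}4^{t-j}.
\]
Then $A_1$ is a nonnegative linear combination of the digits, so the first stage computes it. Write $a=a_t^{(t)}$, which counts all wires into gate $t$ that carry $1$. Since $a\le A_t\le a+2/3$, the number $a$ and the value $v_t$ of gate $t$ are
\[
a=\theta_{1/3}(A_t-1)+\theta_{1/3}(A_t-2),\qquad v_t=1-\theta_{1/3}(A_t-2).
\]
If $w_{tj}$ is the number of wires from gate $t$ to gate $j$, then
\[
A_{t+1}=4(A_t-a)+v_t\sum_{j>t}w_{tj}4^{t+1-j}.
\]
Thus a layer of five neurons takes $A_t$ to $A_{t+1}$. A sixth neuron accumulates the output bits with their place values. Finally we clip the result $z$ to $[0,1]$ by computing $[z]_+-[z-1]_+$.
\end{proof}

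Let $q$ be a positive integer and let $\eta=2^{-r}/q$. For $t=0,\dots,q-1$, let $N_t$ apply the network of Lemma~\ref{lem:digital} to the point with coordinates $y_i=(x_i+th/q)/2\in[0,1)$. Call $t$ \emph{bad for} $\bx$ if this point is not $\eta$-good. This means that some $x_i$ lies in
\[
\bigcup_{j\in\mathbb Z}\big(jh-(t+1)h/q,\ jh-th/q\big).
\]
These sets are disjoint for different $t$. Hence at most $d$ values of $t$ are bad for any given $\bx$.

If $t$ is not bad, the extracted integers $j_i=\lfloor x_i/h+t/q\rfloor$ satisfy $|j_ih-x_i|<h$. So every coordinate of $\hat\bx(\bj)$ is within $h$ of that of $\bx$, and
\begin{equation}\label{eq:goodshift}
|N_t(\bx)-f(\bx)|\le\epsilon/4+Lh\sqrt d\le\epsilon/2 .
\end{equation}
If $t$ is bad, the error is at most $1$.

For Part~1, take $q\ge d(2/\epsilon)^p$. By averaging, some $t$ is bad with $\mu$-probability at most $d/q$. For this $t$ we have $\norm{f-N_t}_{L_p(\mu)}\le\epsilon/2+(d/q)^{1/p}\le\epsilon$.

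For Part~2, take $q=2d+1$ and run all the $N_t$ in parallel. At every $\bx$, more than half of them satisfy Eq.~\ref{eq:goodshift}, so their median does too. Odd--even transposition sorting finds the median in $q$ rounds of disjoint comparisons. Each comparison of $u,v\ge0$ uses the three neurons $[u]_+,[v]_+,[u-v]_+$. This adds $\co(d^2)$ neurons. \qed

\subsection{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

Take $r=K\lceil\log d\rceil$ for a sufficiently large integer constant $K$. Take $b=r$ in general, and $b=\lceil\log(8/\epsilon)\rceil$ if $\epsilon$ is constant. Evaluating $f(\hat\bx(\bj))$ within $\epsilon/8$ and rounding to $b$ bits gives a discretization $G$ that is computable in polynomial time. Its input length $n=dr$ determines $d$, and on all other lengths we let $G$ be zero.

If $G$ had circuits of size $\co(n)=\co(d\log d)$, then Proposition~\ref{prop:simulation} would contradict each of the two assumptions. Hence it has no such circuits. If $b$ is constant, the same must hold for one of its output bits. \qed

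\subsection{Proof of Proposition~\ref{prop:equiv}}\label{app:equiv}

\paragraph{(2) implies (1).}
Let $G=(G_1,\dots,G_b)$ be as in Appendix~\ref{app:barrier}, with $b$ constant. As in Appendix~\ref{app:simulation}, choose a shift that is bad with probability at most $\epsilon^2/16$. Let $\nu$ be the distribution of $\bj(\by)$ for this shift. By (2), there are networks $M_k$ of size $\co(dr)$ with $\norm{M_k-G_k}_{L_2(\nu)}\le\epsilon/4$. Extract the digits, compute $\sum_k2^{-k}M_k$, and clip to $[0,1]$. The points for which the shift is not bad contribute at most $\epsilon/2+\epsilon/4$ to the $L_2$ error. The others contribute at most $\epsilon/4$.

\paragraph{(1) implies (2).}
For $d\ge2$ let $r=\lceil\log d\rceil$. Encode a string $\bz$ of length $n\le(d-1)r$ as a point $e(\bz)\in[0,1]^d$ as follows. The first $d-1$ coordinates are $r$-bit fractions that spell $\bz$, padded with zeros, and the last coordinate is $n4^{-r}$. Distinct strings give distinct points of the grid $4^{-r}\mathbb Z^d$. The function
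\[
f(\bx)=\max_{\bz}\ g(\bz)\big[1-3\cdot4^r\norm{\bx-e(\bz)}_\infty\big]_+
\]
is $\co(d^2)$-Lipschitz and satisfies $f(e(\bz))=g(\bz)$. It is evaluated in polynomial time by rounding $\bx$ to the grid.

Assign each length $n$ to the least $d$ that accommodates it, so that $d\log d=\co(n)$. For each $d$, pick the assigned length that requires the largest network, and let $\mu$ be the image under $e$ of the given distribution on that length. By (1), $f$ is $\epsilon$-approximated under $\mu$ at size $\co(d\log d)$. For a fixed length $e$ is affine, so composing with $e$ gives a network of the same size for $g$. \qed

\section{Proofs for Section~\ref{sec:hybrid}}\label{app:hybrid}

Throughout this appendix let $S=\lceil d^{d/15}\rceil$ and $T=d^{2d/9}$. Call a set \emph{spread} if it cannot be covered by at most $T$ closed Euclidean balls of radius $10$. By greedy selection, a spread set contains more than $T$ points at pairwise distances greater than $10$. We need two lemmas.

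\begin{lemma}\label{lem:fiber}
If $1\le l\le d/2$, then every continuous map $\Psi:[0,1]^d\to\reals^l$ has a spread fiber.
\end{lemma}

\begin{lemma}\label{lem:random}
There is a $1$-Lipschitz $f:[0,1]^d\to[0,1]$ such that the following holds for every network of size at most $S$ with two outputs $N'$ and $Z$. If $F=\{\bx\in[0,1]^d:Z(\bx)\le0\}$ is spread, then $|N'(\bx)-f(\bx)|\ge1/2$ for some $\bx\in F$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:hybrid}}

Let $f$ be given by Lemma~\ref{lem:random}, and let $N$ be a hybrid network of size at most $d^{d/100}$. Call a digital gate \emph{large} if it has more than $d\log d/20$ inputs. Suppose that there are $k\le d/4$ large gates, numbered in the order of computation. We show that $\norm{f-N}_\infty\ge1/2$.

\paragraph{Choosing a fiber.}
Let $g_j$ be the function of the $j$-th large gate, and let $\by_j(\bx)\in\reals^{m_j}$ be its input. Write $\langle\ba\rangle$ for the integer with binary expansion $\ba$, and define
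\[
\Psi_j(\bx)=\sum_{\ba\in\{0,1\}^{m_j}}\kappa_\ba(\by_j(\bx))\cdot(1,\langle\ba\rangle)\in\reals^2 .
\]
Every node of $N$ is continuous, so $\Psi=(\Psi_1,\dots,\Psi_k)$ is continuous. By Lemma~\ref{lem:fiber} it has a spread fiber $F$. If $k=0$, apply the lemma to a constant map, so that $F=[0,1]^d$.

For each $j$, the constant value of $\Psi_j$ on $F$ has one of two forms:
\begin{enumerate}
\item[(a)] It is $(0,0)$. This value is taken exactly when $\kappa(\by_j)=0$, and then the gate outputs $\bv_j:=\mathbf 0$.
\item[(b)] It is $c_j(1,\langle\ba_j\rangle)$ with $c_j>0$. This value is taken exactly when $\kappa_{\ba_j}(\by_j)=c_j$, and then the gate outputs $\bv_j:=c_jg_j(\ba_j)$.
\end{enumerate}

\paragraph{Describing the fiber.}
Let $N'$ be obtained from $N$ by replacing the output of each large gate with the constant $\bv_j$. Let $\by_j'(\bx)$ be the vector that is fed to the position of that gate in $N'$. Set
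\[
Z=\sum_{j=1}^kZ_j,\qquad
Z_j=\begin{cases}\kappa(\by'_j)&\text{in case (a),}\\ |\kappa_{\ba_j}(\by'_j)-c_j|&\text{in case (b).}\end{cases}
\]
Fix $\bx$, and suppose that $\Psi_1(\bx),\dots,\Psi_{j-1}(\bx)$ have their values on $F$. Then the first $j-1$ large gates of $N$ output $\bv_1,\dots,\bv_{j-1}$, so $\by_j(\bx)=\by_j'(\bx)$. Hence $\Psi_j(\bx)$ has its value on $F$ if and only if $Z_j(\bx)=0$. Since every $Z_j$ is nonnegative, induction on $j$ gives
\[
F=\{\bx\in[0,1]^d:Z(\bx)\le0\},\qquad\text{and}\qquad N'=N\text{ on }F .
\]

\paragraph{Removing the other gates.}
A digital gate with $m$ inputs is computed by $4m+2^m$ neurons: $4m$ for the numbers $|y_i|$ and $|y_i-1|$, and one for each $\kappa_\ba$. For a gate that is not large, this is at most $5d^{d/20}$. Each $Z_j$ takes $\co(m_j)$ neurons, using Eq.~\ref{eq:kappa} in case (a). So $N'$ and $Z$ are the outputs of an ordinary network of size $\co(d^{d/100+d/20})\le S$.

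By Lemma~\ref{lem:random}, some $\bx\in F$ satisfies $|N(\bx)-f(\bx)|=|N'(\bx)-f(\bx)|\ge1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:fiber}}

Let $\Phi:\reals^d\to(0,1)^d$ apply the Gaussian distribution function to each coordinate. It is $1$-Lipschitz and maps $\gamma_d$ to Lebesgue measure on the cube. Let $E$ be the fiber of $\Psi\circ\Phi$ given by Theorem~\ref{thm:waist}, and let $F$ be the fiber of $\Psi$ over the same value. Since $\Phi(E+B^d)\subseteq F+B^d$, we have
\[
\vol(F+B^d)\ge\gamma_d(E+B^d)\ge\gamma_l(B^l).
\]
The ball $B^l$ contains a cube of side $2/\sqrt l$, and the Gaussian density on $B^l$ is at least $(2\pi e)^{-l/2}$. Hence
\[
\gamma_l(B^l)\ge(3\sqrt l)^{-l}\ge3^{-d}d^{-d/4}.
\]
If $n$ balls of radius $10$ cover $F$, then $n$ balls of radius $11$ cover $F+B^d$. Each of these has volume at most $(11\sqrt{2\pi e/d})^d\le46^dd^{-d/2}$. Therefore $n\ge138^{-d}d^{d/4}$, which exceeds $T$ for large $d$. \qed

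\subsection{Proof of Lemma~\ref{lem:random}}

Divide $[0,1]^d$ into closed cubes $Q$ of side $1/\lceil\sqrt d\,\rceil$. There are at most $d^d$ of them, and each has diameter at most $1$. Fix a point $\bx_Q$ in each.

\paragraph{The random function.}
Let $P\subseteq[0,1]^d$ be a maximal set with pairwise distances at least $1$. Every point of the cube is within distance $1$ of $P$. By comparing volumes, a ball of radius $4$ contains at most $9^d$ points of $P$. Form $P'$ by keeping each point of $P$ independently with probability $p=9^{-d}/2$, and let
\[
f(\bx)=\min\big\{1,[3-\dist(\bx,P')]_+\big\},
\]
with $f=0$ if $P'$ is empty. This function is $1$-Lipschitz.

If a point within distance $1$ of $\bx_Q$ is kept, then $f\equiv1$ on $Q$. This has probability at least $p$. If no point within distance $4$ of $\bx_Q$ is kept, then $f\equiv0$ on $Q$. This has probability at least $1-9^dp\ge p$. Moreover, $f|_Q$ depends only on the points of $P$ within distance $4$ of $\bx_Q$. Hence the restrictions $f|_Q$ are independent for any family of cubes whose points $\bx_Q$ are pairwise more than $8$ apart.

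\paragraph{Counting networks.}
The \emph{signature} of a network $(N',Z)$ is the set of pairs $(Q,\sigma)$, with $\sigma\in\{-1,1\}$, for which some $\bx\in Q$ satisfies
\[
Z(\bx)\le0\qquad\text{and}\qquad\sigma\,(N'(\bx)-\tfrac12)\ge0 .
\]
We claim that networks of size at most $S$ have $2^{\co(S^3)}$ signatures. All these networks are instances of one fully connected architecture with $W\le(S+2)(S+d+1)$ weights.

Fix $Q$, $\sigma$ and an activation pattern, and compute all quantities according to this pattern. Consider the system in $\bx$ that consists of the $2d$ inequalities defining $Q$, the two inequalities above, and $S$ inequalities stating that active neurons have nonnegative pre-activations and inactive neurons have nonpositive ones. The pair $(Q,\sigma)$ is in the signature if and only if this system is feasible for some pattern.

Write the system as $A\bx\le\bb$. Its solution set is bounded, so it is nonempty if and only if it has a vertex. That is, there must be a set $I$ of $d$ rows with $\det A_I\ne0$ such that, for every other row $i$,
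\[
b_i-A_iA_I^{-1}\bb_I=\det\begin{pmatrix}A_I&\bb_I\\A_i&b_i\end{pmatrix}\Big/\det A_I\ \ge\ 0 .
\]
Thus feasibility is determined by the signs of the minors of $(A\,|\,\bb)$. There are at most $2^{S+3d+3}$ minors, and each is a polynomial of degree at most $(d+1)(S+1)$ in the weights. Over all choices of $Q$, $\sigma$ and the pattern, we get $2^{\co(S)}$ polynomials whose signs determine the signature. Theorem~\ref{thm:warren} bounds the number of signatures by $2^{\co(SW)}=2^{\co(S^3)}$.

\paragraph{The union bound.}
Say that $f$ \emph{fits} a signature if $f\not\equiv0$ on $Q$ for each of its pairs $(Q,1)$, and $f\not\equiv1$ on $Q$ for each of its pairs $(Q,-1)$. Call a signature \emph{rich} if it involves more than $T$ cubes whose points $\bx_Q$ are pairwise more than $8$ apart. By independence, $f$ fits a given rich signature with probability at most $(1-p)^T\le e^{-pT}$. Now
\[
pT=\tfrac12\,9^{-d}d^{2d/9}\qquad\text{and}\qquad S^3=\co(d^{d/5}).
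\]
Since $2/9>1/5$, for large $d$ there is an outcome $f$ that fits no rich signature.

Fix this $f$, and let $(N',Z)$ be a network for which $F$ is spread. Then $F$ contains more than $T$ points that are pairwise more than $10$ apart. Each lies in a cube involved in the signature, so the signature is rich. If $|N'-f|<1/2$ held throughout $F$, then $f$ would fit it, which is a contradiction. \qed

\section{Proofs for Section~\ref{sec:separation}}

We pass from labeled points to functions in the manner of Proposition~6.1 of \citet{vrps}. Let $P\subseteq[1/d,1-1/d]^d$ be a finite set of \emph{centers} at pairwise distances at least $3$, each labeled $0$ or $1$. Let $P_1$ be the set of centers labeled $1$, and define
\begin{equation}\label{eq:centers}
f(\bx)=\min\big\{1,[2-\dist(\bx,P_1)]_+\big\}.
\end{equation}
Let $\mu$ be the distribution of a uniformly random center plus independent uniform noise from $[-1/d,1/d]^d$. Then $f$ is $1$-Lipschitz, and the marginal densities of $\mu$ are at most $d/2$. The noise has norm at most $1$, so on the support of $\mu$ the function $f$ equals the label of the center.

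\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume that $d=8\ell$. Any remaining coordinates are ignored by $f$ and made independent and uniform under $\mu$, and the lower bound then applies for each fixing of them.

\paragraph{The function.}
Let $m=2^r$ be the least power of two with $m^4\ge\ell$, so that $m<2\ell^{1/4}$. Let $\mathcal C$ be a Reed--Solomon code of length $\ell$ and dimension $\lceil3\ell/4\rceil$ over the field with $m^4$ elements. Its minimum distance exceeds $\ell/4$. Write each field element as $4r$ bits. Then $\mathcal C\subseteq\{0,1\}^n$, where
\[
n=4r\ell\ge\ell\log\ell\qquad\text{and}\qquad|\mathcal C|\ge2^{3n/4}.
\]
Map a codeword to $[0,1]^{d/2}$ by cutting it into $r$-bit integers $j$ and replacing each with $(j+\frac12)/m$. The centers are the images of the pairs $(\ba,\bb)\in\mathcal C^2$, with labels $\sum_ia_ib_i\bmod2$. Distinct centers are at distance at least $\sqrt{\ell/4}/m\ge\ell^{1/4}/4\ge3$. Define $f$ and $\mu$ as in Eq.~\ref{eq:centers}.

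If $\bx$ is within distance $2$ of a center, then rounding its coordinates to the nearest values $(j+\frac12)/m$ makes at most $16m^2\le64\sqrt\ell<\ell/8$ errors. Reed--Solomon decoding of the two halves therefore finds this center whenever it exists. So $f$ is polynomial-time benign.

The support of $\mu$ is $\frac1{4m}$-good, and inner product has circuits of size $\co(n)$. Lemma~\ref{lem:digital} gives a layered network of size $\co(d\log d)$ that agrees with $f$ on the support.

\paragraph{Rectangles.}
Write $\bx=(\bu,\bv)$ with $\bu,\bv\in[0,1]^{d/2}$. Then $\mu=\nu\times\nu$ for an absolutely continuous distribution $\nu$. A \emph{rectangle} is a product $R=A\times B$ of measurable sets. Put $\chi=1-2f$.

\begin{lemma}\label{lem:discrepancy}
Every rectangle satisfies $\big|\int_R\chi\,d\mu\big|\le2^{-n/16}\mu(R)^{7/8}$.
\end{lemma}

\begin{proof}
For $\ba\in\mathcal C$, let $\alpha_\ba\in[0,1]$ be the conditional probability that $\bu\in A$ given that its codeword is $\ba$. Set $\alpha_\ba=0$ for $\ba\notin\mathcal C$. Then $\norm{\alpha}^2\le\sum_\ba\alpha_\ba=|\mathcal C|\nu(A)$. Define $\beta$ from $B$ in the same way. The matrix $H=((-1)^{\sum_ia_ib_i})_{\ba,\bb}$ has spectral norm $2^{n/2}$, so
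\[
\Big|\int_R\chi\,d\mu\Big|=\frac{|\alpha^\top H\beta|}{|\mathcal C|^2}\le\frac{2^{n/2}}{|\mathcal C|}\,\mu(R)^{1/2}\le2^{-n/4}\mu(R)^{1/2}.
\]
The left-hand side is also at most $\mu(R)$. Multiply the first bound to the power $1/4$ by the second to the power $3/4$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\varphi$ be an affine function. Up to a null set, every rectangle $R$ is a countable disjoint union of rectangles $R_i$, on each of which either $\varphi>0$ throughout or $\varphi\le0$ throughout, such that $\sum_i\mu(R_i)^{7/8}\le3\mu(R)^{7/8}$.
\end{lemma}

\begin{proof}
Assume that $R=A\times B$ has positive measure, and write $\varphi=\varphi_1(\bu)+\varphi_2(\bv)$. Let $a$ be a median of $\varphi_1$ on $A$. Since $\nu$ has no atoms, $A$ splits into sets $A^-,A^+$ of equal measure with $\varphi_1\le a$ on $A^-$ and $\varphi_1\ge a$ on $A^+$. Split $B$ likewise at a median $b$ of $\varphi_2$. If $a+b>0$, then $\varphi>0$ on $A^+\times B^+$. Otherwise $\varphi\le0$ on $A^-\times B^-$.

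Keep that quarter and recurse on the other three. Round $j$ keeps $3^{j-1}$ rectangles of measure $4^{-j}\mu(R)$, and the remaining measure $(3/4)^j\mu(R)$ tends to zero. Finally,
\[
\sum_{j\ge1}3^{j-1}4^{-7j/8}=\frac1{4^{7/8}-3}<3.\qedhere
\]
\end{proof}

\paragraph{The lower bound.}
Let $N$ have size $s\le n/32$. For large $d$ this covers all sizes up to $d\log d/300$. Fix $t\in\reals$. Starting with the whole cube, refine a partition into rectangles one neuron at a time. On a rectangle where the states of the earlier neurons are fixed, the next pre-activation is affine, and we apply Lemma~\ref{lem:split} to it. At the end we apply the lemma to $N-t$.

The resulting partition satisfies $\sum_R\mu(R)^{7/8}\le3^{s+1}$, and $\mathbf 1[N>t]$ is constant on each part. By Lemma~\ref{lem:discrepancy},
\[
\big|\E_\mu\big[\chi\cdot(1-2\cdot\mathbf 1[N>t])\big]\big|\le3^{s+1}2^{-n/16}\le\delta:=3\cdot2^{-n/80}.
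\]
Let $\bar N=\int_0^1\mathbf 1[N>t]\,dt$, which is $N$ clipped to $[0,1]$. Integrating over $t$ gives $|\E_\mu[\chi(1-2\bar N)]|\le\delta$. Since $\chi^2=1$ on the support of $\mu$,
\[
\E_\mu(f-N)^2\ge\E_\mu(f-\bar N)^2=\tfrac14\,\E_\mu\big(\chi-(1-2\bar N)\big)^2\ge\tfrac14-\tfrac\delta2 .
\]
This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:norm}}\label{app:norm}

Let $K$ be a convex subset of the cube with volume $v>0$, and let $q(\bx)=\norm{\bx}^2-\varphi(\bx)$ with $\varphi$ affine. Let $X,Y$ be independent and uniform on $K$. Put $t=1/(d+1)$ and $Z=(1-t)X+tY$. Then
\[
t(1-t)\norm{X-Y}^2=(1-t)q(X)+tq(Y)-q(Z).
\]
Given $Y$, the point $Z$ lies in $K$ and has density at most $(1-t)^{-d}/v\le e/v$. Taking expectations,
\[
t(1-t)\,\E\norm{X-Y}^2\le(1+e)\,\E|q(X)| .
\]
The differential entropy of $X$ is $\ln v$, and a spherical Gaussian maximizes entropy for a given total variance. Hence $\E\norm{X-Y}^2=2\E\norm{X-\E X}^2\ge dv^{2/d}/(\pi e)$. Since $t(1-t)d\ge1/4$ and $4\pi e(1+e)<128$, we get $\E|q(X)|\ge v^{2/d}/128$.

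The activation patterns of a network of size $s$ divide the cube into at most $2^s$ convex sets on which it is affine. Let $v_i$ be their volumes. Applying the bound to $q=d(f-N)$ on each set, and using convexity,
\[
d\epsilon\ge\frac1{128}\sum_iv_i^{1+2/d}\ge\frac{2^{-2s/d}}{128}.
\]
Solving for $s$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:hierarchy}}\label{app:hierarchy}

If $s=\co(d\log d)$, let $d'\le d$ be the largest integer with $d'\log d'\le s$. Then $d'\log d'=\Theta(s)$ and $d'\to\infty$. Apply Theorem~\ref{thm:lower} to the first $d'$ coordinates, and let the others be independent and uniform. This proves the last assertion of the theorem.

In general, let $t=2^j$ be the least power of two with $t\ge Ks$, for a large constant $K$. We consider tables $\tau:\{0,1\}^{3j}\to\{0,1\}$, which have $t^3$ entries.

\paragraph{A hard table exists.}
Call a table \emph{easy} if it equals $\mathbf 1[M>1/2]$ for some network $M$ of size $s$ on $3j$ inputs. Such a network has at most $(s+1)(s+3j+1)$ weights. For each input, the value $\mathbf 1[M>1/2]$ is determined by the signs of at most $2^{s+1}$ polynomials of degree at most $s+1$ in the weights. Indeed, we need one polynomial for each neuron or output and each state of the earlier neurons. By Theorem~\ref{thm:warren} there are $2^{\co((s+j)^3)}$ easy tables. Since $(s+j)/t\le(1+\log K)/K$, this is at most $2^{0.1t^3}$ for large $K$.

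Call a table \emph{hard} if it differs from every easy table in more than a quarter of its entries. A Hamming ball of relative radius $1/4$ contains at most $2^{0.82t^3}$ tables, so a hard table exists. Let $\tau$ be the lexicographically first one.

\paragraph{The function.}
Whether a given table is easy is expressed by an existential sentence over the reals of length $\poly(d)$, with variables for the weights and for the value of each neuron on each input. Such sentences are decidable in polynomial space \citep{canny}. Enumerating pairs of tables therefore finds $\tau$ in polynomial space.

For $\bz\in\{0,1\}^{3j}$, form a center $c(\bz)$ by repeating each number $\frac14+\frac{z_i}2$ in $36$ coordinates, and setting the remaining coordinates to $\frac12$. This is possible since $j=\co(\log d)$, and the centers are at distance at least $3$. Label $c(\bz)$ by $\tau(\bz)$, and define $f$ and $\mu$ as in Eq.~\ref{eq:centers}. There are polynomially many centers, so $f$ is polynomial-space benign.

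\paragraph{The lower bound.}
Let $N$ have size at most $s$. For each value $\xi$ of the noise, $\bz\mapsto N(c(\bz)+\xi)$ is a network of size at most $s$, because $c$ is affine. Since $\tau$ is hard, this network errs by at least $1/2$ on more than a quarter of the inputs. Averaging over $\xi$ gives $\norm{f-N}_{L_2(\mu)}^2\ge1/16$.

\paragraph{The upper bound.}
View $\bz$ as three integers $u,v,w\in\{0,\dots,t-1\}$, and let
\[
\lambda_{uv}=\sum_{i=0}^{t-1}\tau(u,v,i)\,2^{-i-1}\in[0,1).
\]
On the support of $\mu$, a first layer recovers $\bz$ with two neurons per bit. A second layer computes the indicators $\mathbf 1[u=u']$ and $\mathbf 1[v=v']$ for all $u',v'$. Each takes one neuron, since Hamming distance from a fixed string is affine on Boolean inputs. A third layer computes, for every $v'$,
\[
\Big[\sum_{u'}\lambda_{u'v'}\mathbf 1[u=u']+\mathbf 1[v=v']-1\Big]_+ ,
\]
and these $t$ values sum to $\lambda_{uv}$. From the second layer on, we also carry $w$ in one neuron.

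Next, extract the digits $\beta_1,\dots,\beta_t$ of $\lambda_{uv}$ as in Lemma~\ref{lem:digital}, with $\eta=2^{-t}$. This is exact because $\lambda_{uv}$ is a multiple of $2^{-t}$. While doing so, accumulate
\[
\sum_{i=0}^{t-1}\big[\beta_{i+1}-|w-i|\big]_+=\tau(u,v,w).
\]
This takes $\co(t)$ layers of constant width. The total size is $\co(t)=\co(s)$. \qed

\end{document}
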